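# NONCONVERGENCE OF DAVIDON-BROYDEN RANK-ONE METHODS ON NEARLY QUADRATIC FUNCTIONALS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Straeter showed that the rank-one quasi-Newton method can minimize a positive definite quadratic functional on a Hilbert space without one-dimensional searches. This report determines how far the functional may depart from a quadratic. Let $\delta$ bound the relative deviation of the Hessian from a fixed operator $A$, and let the initial inverse Hessian estimate be at most $\kappa A^{-1}$.

Suppose that unit steps are used, that no update breaks down, and that the operators remain uniformly bounded and uniformly positive. The iterates then converge if $\delta\le 1/(2\kappa)$. For every large $\kappa$, an infinitely differentiable example with $\delta=K/\kappa$, where $K$ is an absolute constant, meets the same hypotheses, yet its iterates keep a constant distance from the minimizer. The admissible deviation is therefore of exact order $1/\kappa$. In dimension $d$, the same hypotheses give convergence for every $\delta<1$, after a delay whose worst case is of order $d$.

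A second example has a Lipschitz gradient and arbitrarily small $\delta$. On it the method rejects every trial point, for all step sizes above a preassigned positive bound. Its operators are positive and bounded, but not uniformly positive.

## INTRODUCTION

The symmetric rank-one update goes back to Davidon (ref. 1) and Broyden (ref. 2). Its attraction is that it learns the Hessian of a quadratic from steps of arbitrary length. In 1972 Straeter (ref. 3) carried the method to Hilbert space, in a form which tries one point per iteration, updates the operator, and moves only if the functional decreases. His theorem 11 proves convergence on quadratics for step sizes tending rapidly to 1. It assumes nonzero denominators and a spanning condition on the gradient differences, and its proof uses uniform upper and lower bounds on the operators. He then applied the method successfully to a nonquadratic control problem and concluded that the one-dimensional search is not critical.

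Later theory for nonquadratic functions has been mainly local or finite-dimensional. Conn, Gould, and Toint (ref. 4) studied the matrices when the steps are uniformly linearly independent. Khalfan, Byrd, and Schnabel (ref. 5) obtained a multistep superlinear rate for convergent runs with bounded positive definite matrices. Kelley and Sachs (ref. 6) gave conditions for local convergence, and Ye, Lin, Zhang, and Chang (ref. 7) proved explicit local rates for a corrected update. In Hilbert space, the work of Stoer (ref. 8) and Griewank (ref. 9) shows that other secant methods can lose their superlinear rate.

The closest counterexample is that of Liu, Wang, Wen, Yuan, and Zhang (ref. 10). They showed that the Davidon-Fletcher-Powell method with Wolfe steps can fail on a nearly quadratic function of two variables. Their matrices degenerate along the run. They prescribe the iterates and then add disjoint corrections to a quadratic, and that device is used here too. The use of symmetry to prescribe a quasi-Newton trajectory appears in the nonconvex examples of Mascarenhas (ref. 11).

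The present report shows that in Hilbert space the rank-one method can lose convergence altogether, on a smooth strongly convex functional and with no degeneration of its operators (theorem 3). The size of the perturbation required is optimal up to a constant factor (theorem 1). A second example (theorem 4) defeats all step-size rules with a given positive lower bound. For unit steps, neither behavior is possible in finite dimension (theorem 2). No earlier example of either kind is known to the writer.

## SYMBOLS

| Symbol | Meaning |
|---|---|
| $A$ | bounded, self-adjoint, strongly positive operator on $H$ |
| $\mathcal F(A,\delta)$ | class of functionals defined by inequality (1) |
| $g,\ g_n,\ g_n^*$ | gradient of $J$, and its values at $x_n$ and $x_n^*$ |
| $H$ | real Hilbert space with inner product $(\cdot,\cdot)$ |
| $J,\ \tilde x$ | functional and its minimizer |
| $L,\ \mu$ | $1+\delta$ and $1-\delta$ |
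| $V_n$ | self-adjoint inverse Hessian estimate, $V^{(n)}$ in reference 3 |
| $x_n,\ x_n^*$ | iterate and trial point |
| $\alpha_n$ | step size |
| $\chi$ | fixed $C^\infty$ function, equal to 1 on $(-\infty,1/8]$ and 0 on $[1/4,\infty)$ |
| $u\otimes u$ | operator $x\mapsto(u,x)u$ |
| $\lVert x\rVert_A$ | $(x,Ax)^{1/2}$ |

Other symbols are defined where they are used.

## PROBLEM FORMULATION FOR NEARLY QUADRATIC CASE

For $0\le\delta<1$, a differentiable functional $J$ belongs to $\mathcal F(A,\delta)$ if

$$\|g(x+s)-g(x)-As\|_{A^{-1}}\le\delta\|s\|_A\qquad(x,s\in H).\tag{1}$$

For a $C^2$ functional this means $(1-\delta)A\le J''\le(1+\delta)A$. The case $\delta=0$ is that of reference 3. Every strongly convex functional with a Lipschitz gradient belongs to one of these classes.

If $A=I$ and $y=g(x+s)-g(x)$, then

$$\mu\|s\|^2\le(y,s)\le L\|s\|^2,\qquad \|y\|^2\le 2(y,s)-\mu L\|s\|^2\le L(y,s).\tag{2}$$

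Hence $J$ has a unique minimizer, and the usual estimates hold:

$$\mu^2\|x-\tilde x\|^2\le2\mu[J(x)-J(\tilde x)]\le\|g(x)\|^2\le2L[J(x)-J(\tilde x)].\tag{3}$$

## THE RANK-ONE ALGORITHM

Given $x_0$ and a bounded strongly positive $V_0$, iteration $n$ is as follows.

(1) Put $s_n=-V_ng_n$ and $x_n^*=x_n+\alpha_ns_n$. Stop if $g_n^*=0$.

(2) Put $y_n=g_n^*-g_n$, $r_n=V_ny_n-\alpha_ns_n$, and

$$V_{n+1}=V_n-\frac{r_n\otimes r_n}{(y_n,r_n)}.\tag{4}$$

(3) If $J(x_n^*)<J(x_n)$, accept the trial point and set $x_{n+1}=x_n^*$. Otherwise set $x_{n+1}=x_n$.

An iteration is called *regular* if $g_n^*\ne0$ and $(y_n,r_n)\neq0$. A run is regular if all its iterations are. This is Straeter's hypothesis $\tau_n\ne0$ for a nonterminating run, and under it his exceptional branches are never entered. The bounds required by his lemma 2 can be written

$$\underline v A^{-1}\le V_n\le\overline vA^{-1}\qquad(0<\underline v\le\overline v<\infty).\tag{5}$$

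The algorithm is invariant under invertible linear changes of variable. So are $\delta$ and the order relations between $V_n$ and multiples of $A^{-1}$. Thus $A=I$ may be assumed in convergence proofs, and each example below can be transformed into one with $V_0=I$.

**Lemma 1:** Let $\alpha_n=1$ and let $V_n$ be strongly positive. Put

$$a_n=(g_n,V_ng_n),\qquad\beta_n=(g_n^*,V_ng_n^*),\qquad\gamma_n=(g_n^*,s_n).$$

Then $(y_n,s_n)=a_n+\gamma_n$ and $(y_n,r_n)=\beta_n+\gamma_n$. If the latter is nonzero,

$$(g_n^*,V_{n+1}g_n^*)=\gamma_n-\frac{\gamma_n^2}{(y_n,r_n)},\qquad(g_n,V_{n+1}g_n)=a_n-\frac{\gamma_n^2}{(y_n,r_n)}.\tag{6}$$

If $\gamma_n>0$, then $V_{n+1}$ is strongly positive and

$$V_{n+1}^{-1}=V_n^{-1}+\frac{g_n^*\otimes g_n^*}{\gamma_n}.\tag{7}$$

**Proof:** Here $r_n=V_ng_n^*$, so $(r_n,g_n^*)=\beta_n$ and $(r_n,g_n)=-\gamma_n$. Substitution in equation (4) gives equations (6). Equation (7) is the Sherman-Morrison formula. ∎

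The first quantity in equations (6) is $a_{n+1}$ after an acceptance. The second is $a_{n+1}$ after a rejection.

## CONDITIONS FOR CONVERGENCE IF $\alpha_n=1$

In this section $J\in\mathcal F(A,\delta)$ and $\alpha_n=1$. The proofs take $A=I$. Strong convexity then gives

$$J(x_n)-J(x_n^*)\ge\tfrac\mu2\|s_n\|^2-\gamma_n.\tag{8}$$

Call an iteration *productive* if $\gamma_n\le\mu\|s_n\|^2/4$. Such an iteration lowers $J$ by at least $\mu\|s_n\|^2/4$.

**Theorem 1:** Let the run be regular, let bounds (5) hold for all $n$, and let $V_0\le\kappa A^{-1}$. Then $x_n$ and $x_n^*$ converge in norm to $\tilde x$ in each of the following cases:

(a) $2\delta\kappa\le1$;

(b) $\kappa\le1$;

(c) the vectors $y_n$ form a Schauder basis of $H$.

**Proof:** By inequalities (3) and (5), it suffices to show that $J(x_n)\to J(\tilde x)$. Suppose not. Then $\|g_n\|$, $\|s_n\|$, $\|y_n\|$, and $a_n$ lie between positive constants, and $\beta_n$ and $\gamma_n$ are bounded.

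Only finitely many iterations can be productive, so $\gamma_n$ exceeds a positive constant for all $n\ge N$. By equation (7), for each $v\in H$,

$$\sum_{n\ge N}\frac{(g_n^*,v)^2}{\gamma_n}\le\frac{\|v\|^2}{\underline v}.$$

Hence $g_n^*\to0$ weakly. By equations (6), each rejection after $N$ lowers $a_n$ by at least a fixed amount. Infinitely many trial points are therefore accepted. It follows that $g_n\to0$ and $y_n\to0$ weakly.

In case (c), write $g_n=g_0+\sum_{j<n}\xi_jy_j$, where $\xi_j$ is 1 for an acceptance and 0 for a rejection. The coefficient functionals of a basis are continuous, so weak convergence forces the $j$th coefficient of $g_0$ to be $-\xi_j$. Thus $g_n$ is the tail of a convergent series, which contradicts the lower bound on $\|g_n\|$.

In cases (a) and (b),

$$(\kappa L-1)(1-\mu/L)=2\delta\kappa-2\delta/L<1.$$

Choose $c>\max(0,\kappa L-1)$ with $c(1-\mu/L)<1$. For $n\ge N$ one has $V_n\le V_N$, and $V_N-V_0$ has finite rank. Since $y_n\to0$ weakly and $\|y_n\|$ is bounded below,

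$$(y_n,V_ny_n)\le(\kappa+o(1))\|y_n\|^2.$$

By inequalities (2), for large $n$,

$$0<(y_n,r_n)=(y_n,V_ny_n)-(y_n,s_n)\le c(a_n+\gamma_n).$$

Consider an accepted step with $n$ large, and put $\phi(\sigma)=J(x_n+\sigma s_n)$. Then $\phi'(0)=-a_n$ and $\phi'(1)=\gamma_n$, so

$$\frac{\gamma_n^2}{2L\|s_n\|^2}\le\phi(1)-\min\phi<\phi(0)-\min\phi\le\frac{a_n^2}{2\mu\|s_n\|^2}.$$

Thus $t=\gamma_n/a_n$ lies in $[0,\sqrt{L/\mu}]$, and equations (6) give

$$\frac{a_{n+1}}{a_n}\le t-\frac{t^2}{c(1+t)}.$$

The right side is less than 1 exactly when $c(t^2-1)<t^2$. By the choice of $c$, this holds on the whole compact interval. Late acceptances therefore multiply $a_n$ by at most a fixed factor less than 1, while rejections do not increase it. Hence $a_n\to0$, a contradiction. ∎

In finite dimension no relation between $\delta$ and $\kappa$ is needed. Part (a) of the next theorem uses a determinant count of the kind employed by Byrd and Nocedal (ref. 12).

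**Theorem 2:** Let $\dim H=d<\infty$.

(a) If the first $n$ iterations are regular and $V_0,\dots,V_n$ satisfy bounds (5), then

$$J(x_n)-J(\tilde x)\le e^{\,d-n/C}[J(x_0)-J(\tilde x)],\tag{9}$$

where $C$ depends only on $\delta$, $\underline v$, and $\overline v$.

(b) For any positive definite $V_0$ and any $x_0\neq\tilde x$, some trial point has a lower value than $x_0$.

**Proof:** (a) By inequalities (3), a productive iteration multiplies $J-J(\tilde x)$ by at most $e^{-c_1}$, where $c_1=\min(1,\mu^2\underline v^2/2)$. Put $R=\overline v/\underline v$. At every iteration,

$$\frac{\det V_{j+1}}{\det V_j}=\frac{\gamma_j}{\beta_j+\gamma_j}=\frac{(g_j^*,V_{j+1}g_j^*)}{(g_j^*,V_jg_j^*)}\le R.$$

At an unproductive iteration, the Schwarz inequality $\gamma_j^2\le a_j\beta_j$ gives $\beta_j/\gamma_j\ge\gamma_j/a_j\ge\mu\underline v/4$. The ratio is then at most $e^{-c_2}$, where $c_2=\ln(1+\mu\underline v/4)$.

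If $k$ of the $n$ iterations are productive, it follows that $R^{-d}\le R^ke^{-c_2(n-k)}$. Hence $k\ge nc_2/(c_2+\ln R)-d$, which proves inequality (9).

(b) Suppose that no trial point is lower. By induction, inequality (8) and lemma 1 give $\gamma_n\ge\mu\|s_n\|^2/2>0$ and $0<V_n\le V_0$. Rejection also implies $a_n\le L\|s_n\|^2/2$. Since $(y_n,r_n)\le\|V_0\|L^2\|s_n\|^2$, equations (6) show that $a_n-a_{n+1}$ is at least a fixed positive multiple of $\|s_n\|^2$. Thus $s_n\to0$.

Let $u_n=s_n/\|s_n\|$ tend to $u$ along a subsequence. Then $(g_0,u)=0$, because $(g_0,u_n)=-a_n/\|s_n\|$. Equation (7) gives

$$\sum_{j<n}\frac{(g_j^*,u_n)^2}{\gamma_j}\le(u_n,V_n^{-1}u_n)\le\frac L2.$$

Passing to the limit yields $\sum_j(y_j,u)^2/\gamma_j\le L/2$. Along the subsequence, however, $(y_j,u)\ge(\mu-o(1))\|s_j\|$ and $\gamma_j\le L\|s_j\|^2$. The series therefore diverges, a contradiction. ∎

## FAILURE OF CONVERGENCE IF $\alpha_n=1$

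The iterates of the first example form an orbit of a unitary operator. They are obtained by spectral factorization on an arc of the unit circle. The square root that appears is familiar from the theory of Geronimus polynomials (ref. 13).

Let $\eta>0$ be small, and put

$$\epsilon=\frac{\eta^2}{1-\eta^2},\qquad c=\eta^{2+2\epsilon},\qquad\lambda=2^\epsilon.$$

Parametrize the circle by $z=-e^{2i\varphi}$, $|\varphi|\le\pi/2$, so that $1-z=2e^{i\varphi}\cos\varphi$. On the interval $\Omega=\{\varphi:\cos\varphi>\eta\}$ define

$$\rho_\pm=\cos\varphi\pm\sqrt{\cos^2\varphi-\eta^2}.$$

**Lemma 2:** There is a function $D$, analytic in the unit disk and continuous and nonzero on its closure, which has real Taylor coefficients and satisfies $D(0)=1$ and $D'(0)=-1$. On the circle,

$$D=\rho_+^{1+\epsilon}e^{i(1+\epsilon)\varphi}\ \text{ on }\Omega,\qquad|D|^2=c\ \text{ off }\Omega.$$

**Proof:** Let

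$$F(z)=\tfrac12\Big[1-z+\sqrt{(1-z)^2+4\eta^2z}\Big],\qquad F(0)=1.$$

Both zeros of the radicand lie on the circle, so $F$ is analytic in the disk and continuous on its closure. The identity $F^2-(1-z)F=\eta^2z$ shows that $F$ has no zero and that $F'(0)=\eta^2-1$.

On the circle the radicand equals $4e^{2i\varphi}(\cos^2\varphi-\eta^2)$. Hence $|F|=\eta$ off $\Omega$. The square root and $F$ are positive on $[-1,0]$. By continuity, the branch of $\log F$ that vanishes at 0 equals $\ln\rho_++i\varphi$ on $\Omega$. Take $D=F^{1+\epsilon}$, and note that $(1+\epsilon)(1-\eta^2)=1$. ∎

On $\Omega$ define the positive functions

$$b=\frac{\rho_-^{1+\epsilon}}{2\cos\varphi},\qquad\nu=\frac{\rho_+^{1+\epsilon}-\rho_-^{1+\epsilon}}{2\cos\varphi}.$$

Since $\rho_+\rho_-=\eta^2$ and $\rho_+\le2\cos\varphi\le2$,

$$\frac{c\nu}{b}=|D|^2-c,\qquad b\ge\frac c{4\lambda},\qquad b+\nu\le\lambda.\tag{10}$$

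Let $H$ consist of the complex functions on $\Omega$ that are square integrable with weight $\nu$. It is a separable real Hilbert space under

$$(f,h)=\operatorname{Re}\frac1\pi\int_\Omega f\,\bar h\,\nu\,d\varphi.$$

For all integers $n$, prescribe

$$x_n=z^{-n},\qquad g_n=e^{i\epsilon\varphi}z^{-n},\qquad s_n=x_{n+1}-x_n,\qquad B_n=b+\sum_{j\le n}g_j\otimes g_j,$$

where $b$ acts by multiplication.

**Lemma 3:** The series defining $B_n$ converges strongly, $g_n\to0$ weakly, and

$$\frac c{4\lambda}I\le B_n\le B_{n+1}\le\lambda I,\qquad(g_{n+1},s_n)=1,\qquad B_ns_n=-g_n.$$

**Proof:** The powers of $z$ are orthonormal for $d\varphi/\pi$. Bessel's inequality therefore gives

$$\sum_{j\in\mathbb Z}(g_j,f)^2\le\frac1\pi\int_\Omega|f|^2\nu^2\,d\varphi=(f,\nu f).$$

Together with relations (10), this proves the two convergence statements and the operator bounds.

Next, $s_n=-2e^{-i\varphi}z^{-n}\cos\varphi$, so lemma 2 gives

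$$b\,s_n=-c\,g_n/D.\tag{11}$$

Write $D=\sum\sigma_kz^k$ and $1/D=\sum h_kz^k$, with $\sigma_k=h_k=0$ for $k<0$. By equations (10) and (11),

$$g_j\,\bar s_n\,\nu=z^{n-j}\,\big(c/\bar D-D\big)\quad\text{on }\Omega.$$

The right side vanishes off $\Omega$, so it may be integrated over the whole circle. The result is

$$(g_j,s_n)=c\,h_{n-j}-\sigma_{j-n}.$$

In particular, $(g_{n+1},s_n)=-\sigma_1=1$. Finally, since $g_{n-k}=z^kg_n$,

$$B_ns_n=-\frac{c\,g_n}{D}+c\sum_{k\ge0}h_kz^kg_n-g_n=-g_n.$$

The last series converges in $H$ because $\nu$ is bounded. ∎

**Theorem 3:** There is an absolute constant $K$ with the following property. For every $\kappa>K$ there exist a separable Hilbert space, an operator $A=\lambda I$ with $1\le\lambda\le2$, a $C^\infty$ functional $J\in\mathcal F(A,K/\kappa)$ with $J''(\tilde x)=A$, and a regular run with unit steps such that:

(a) every trial point is accepted;

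(b) $A^{-1}\le V_{n+1}\le V_n\le\kappa A^{-1}$ for all $n$;

(c) $g_0$ lies in the closed span of the $y_n$;

(d) $\|x_n-\tilde x\|$ is a positive constant, and $J(x_n)-J(\tilde x)>\frac12[J(x_0)-J(\tilde x)]$ for all $n$.

**Proof:** Take $\eta^2=5/\kappa$. As $\eta\to0$, the function $\nu$, extended by zero, tends boundedly to 1 on $(-\pi/2,\pi/2)$. The inner product $(x_n,x_j)$ differs from the Kronecker symbol by at most $\pi^{-1}\int|\nu-1|\,d\varphi$. Also $4\lambda^2\eta^2/c\to4$. Hence, for large $\kappa$,

$$0.9\le\|x_n\|=\|x_0\|\le1.1,\qquad\|x_n-x_j\|\ge1.3\quad(n\ne j),\qquad\frac{4\lambda^2}c\le\kappa.\tag{12}$$

Put $w_n=g_n-\lambda x_n$. Then $\|w_n\|\le1.1(\pi\epsilon/2+\lambda-1)\le3\epsilon$. Define

$$J(x)=\frac\lambda2\|x\|^2+\sum_{n\ge0}\chi\big(\|x-x_n\|^2\big)\Big[(w_n,x-x_n)+2^{-n}\epsilon\Big].$$

The terms of the sum are supported in balls of radius $1/2$, which are uniformly separated from each other and from 0. The sum is therefore $C^\infty$, and its derivative of order $k$ is bounded by $K_k\epsilon$, where $K_k$ depends only on $k$ and $\chi$. Since $\epsilon\le10/\kappa$, it follows that $J\in\mathcal F(\lambda I,K/\kappa)$ for a suitable $K$. Moreover $\tilde x=0$, $J''(0)=\lambda I$, and

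$$g(x_n)=g_n,\qquad J(x_n)=\tfrac\lambda2\|x_0\|^2+2^{-n}\epsilon.\tag{13}$$

Start at $x_0$ with $V_0=B_0^{-1}$. Suppose that the run has reached $x_n$ with $V_n=B_n^{-1}$. By lemma 3, the trial point is $x_{n+1}$ and $\gamma_n=1$. By lemma 1, the iteration is regular and $V_{n+1}=B_{n+1}^{-1}$. By equations (13), the point is accepted. This proves (a) by induction, and (d) follows because $\epsilon$ is small.

Property (b) follows from lemma 3 and relations (12). Property (c) holds because $g_0-g_n$ lies in the span of the $y_j$ and tends weakly to $g_0$. ∎

Theorems 1(a) and 3 place the largest admissible $\delta$ between $1/(2\kappa)$ and $K/\kappa$. Property (b) is the same monotone ordering that theorem 6 of reference 3 establishes for quadratics. Three further features of the example may be noted.

First, the usual test for skipping an update never intervenes. Indeed $y_n-B_ns_n=g_{n+1}$, and the cosine of the angle between this vector and $s_n$ exceeds $0.4$.

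Second, the Hessian has a Lipschitz constant $M$ with $M\|x_0-\tilde x\|=O(1/\kappa)$. A radius of local convergence valid for all $V_0$ between $A^{-1}$ and $\kappa A^{-1}$ is thus at most of order $1/(M\kappa)$.

Third, the closed span in (c) can be replaced by the algebraic span after an arbitrarily small change of $x_0$. By Runge's theorem, $z$ is a uniform limit on the closed arc of polynomials in $z^{-1}$, which by symmetry may be taken real. Hence $g_0$ lies in the closed span of $g_1,g_2,\dots$, and so in that of $y_1,y_2,\dots$. Choose a finite combination $g_0'$ of the latter, close to $g_0$ and scaled so that $(g_1,V_0g_0')=-1$. Use $g_0'$ and $x_0'=x_1+V_0g_0'$ in the first term of the sum defining $J$. The first step is still accepted and leads to the same $x_1$ and $V_1$. Every hypothesis of Straeter's theorem 11 then holds, except that $J$ is not quadratic.

**Corollary 1:** For every $\kappa>K$ and $d\ge2$, there is a $d$-dimensional example with $\delta=K/\kappa$ whose first $d-1$ unit-step iterations are regular, keep $A^{-1}\le V_n\le\kappa A^{-1}$, and fail to halve $J-J(\tilde x)$. Thus $d$ cannot be replaced by $o(d)$ in inequality (9).

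**Proof:** Restrict $J$ to the span $S$ of the independent vectors $x_0,\dots,x_{d-1}$, and let $\Pi$ be the orthogonal projection onto $S$. The minimizer is still 0, and the gradients are $\Pi g_n$. The operators $B_n'=\Pi B_n|_S$ satisfy the same bounds as $B_n$. For $0\le n\le d-2$ one has $s_n\in S$, and therefore

$$B_n's_n=-\Pi g_n,\qquad(\Pi g_{n+1},s_n)=1,\qquad B_{n+1}'=B_n'+\Pi g_{n+1}\otimes\Pi g_{n+1}.$$

The induction in theorem 3 applies to these iterations. ∎

## FAILURE WITH A MORE GENERAL CHOICE OF $\alpha_n$

The decreases in theorem 3 are very small, so a stricter acceptance test or other step sizes might appear to be a remedy. In the next example every trial point is uphill.

The construction rests on a recurrence which grows for $k$ steps and is returned to zero during the next $k$. Periodic gains serve a similar purpose in delayed feedback control (ref. 14). The letter $\epsilon$ is now redefined. For a large integer $k$, put

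$$\omega=2^{1/k},\qquad t=1-1/\omega,\qquad\epsilon=10^{-4}t,\qquad q=\sqrt{1-\epsilon}.$$

Then $t\le\omega-1\le1/k$ and $q^{-8k-2}\le2$.

Matrices are indexed by $0,1,2,\dots$, and the indices are divided into consecutive blocks of length $2k$. Let $U_{in}=1$ if $i$ is in the second half and $n$ is in the first half of the same block, and let $U_{in}=0$ otherwise. Let $\Sigma$ have ones on and below the diagonal and zeros above it. Define the lower triangular matrices

$$W=t^{-1}I+4U-\Sigma,\qquad T=W\Sigma^{-1}.$$

Products and inverses of lower triangular matrices involve only finite sums.

**Lemma 4:** The entries $(T^{-1})_{ni}$ have modulus at most $8/k$ and vanish unless $0\le n-i<4k$.

**Proof:** Let $l$ be the index just before the block containing $n$, and put $v_{-1}=0$. The equation $Tv=f$ reads

$$v_n=\omega v_{n-1}+(\omega-1)\big[f_n-4(v_{l+k}-v_l)\big],$$

where the term $4(v_{l+k}-v_l)$ is present only in the second half of the block. If $f$ vanishes on that half, then

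$$v_{l+k+j}=\omega^jv_{l+k}-4(\omega^j-1)(v_{l+k}-v_l)\qquad(0\le j\le k).$$

Let $f$ be the $i$th unit vector. In the block containing $i$ one has $v_l=0$. The entries in the half containing $i$ lie in $[0,2/k]$. If that is the first half, the second half has entries $(4-3\omega^j)v_{l+k}$, of modulus at most $4/k$.

In the next block, with its own index $l$, the entries are $\omega^jv_l$ in the first half and $(4-2\omega^j)v_l$ in the second. They have modulus at most $8/k$, and the last is zero. All later entries therefore vanish. ∎

**Lemma 5:** Let $e_n$ be the standard basis of $\ell^2$, and put

$$s_n=q^ne_n,\qquad g_0=-t\sum_{n\ge0}q^ne_n,\qquad a_n=tq^{2n},\qquad\gamma_n=(1-t)q^{2n}.$$

There exist vectors $p_n$ and a strongly positive operator $B_0\le4\cdot10^4I$, with $(e_n,B_0e_n)\le t$, such that

$$(p_n,s_n)=\gamma_n,\qquad\|q^{-n}(p_n-g_0)-e_n\|\le109\sqrt t.\tag{14}$$

Moreover, the operators $B_n=B_0+\sum_{i<n}p_i\otimes p_i/\gamma_i$ satisfy $B_ns_n=-g_0$.

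**Proof:** Define strictly lower triangular matrices by

$$\Theta_{mn}=1-q^{2(m-n)},\qquad E_{mn}=q^{m-n-1}\qquad(n<m),$$

and put

$$G=\Theta W^{-1},\qquad\hat G_{ni}=q^{i-n}G_{ni},\qquad Z_{ni}=q^{i-n}(T^{-1})_{ni}.$$

Since $W^{-1}=\Sigma^{-1}T^{-1}$ and $(\Theta\Sigma^{-1})_{mn}=\epsilon q^{2(m-n-1)}$ for $n<m$,

$$\hat G=\epsilon q^{-1}EZ.$$

By lemma 4, the absolute row and column sums of $Z$, and hence its norm, are at most $32q^{-4k}$. Each column of $E$ has norm $\epsilon^{-1/2}$. Each column of $\hat G$ therefore has norm at most $32q^{-4k-1}\sqrt\epsilon\le\sqrt t$.

Let $P_{mn}=q^{|m-n|}$. This is the Toeplitz matrix of the Poisson kernel, so $(\epsilon/4)I\le P\le(4/\epsilon)I$. Summing a geometric series gives $\epsilon(EE^*)_{mn}=P_{mn}-q^{m+n}$. Hence $\epsilon EE^*\le P$, and

$$\hat G\hat G^*\le1024\,\epsilon\,q^{-8k-2}P\le\tfrac t2P.$$

Define

$$B_0=tP-(1-t)\hat G\hat G^*.$$

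Then $\frac t2P\le B_0\le tP$, which gives the stated bounds on $B_0$. Also,

$$(B_0s_n,s_m)=a_{\max(n,m)}-\sum_i\gamma_iG_{ni}G_{mi}.\tag{15}$$

Define the coordinates of $p_i$ by

$$(p_i,s_n)=a_nW_{in}+\gamma_iG_{ni}.\tag{16}$$

Since $W_{ii}=1/t-1$ and $G_{ii}=0$, this gives $(p_i,s_i)=\gamma_i$. Since $(g_0,s_n)=-a_n$, the $n$th coordinate of $q^{-i}(p_i-g_0)$ is

$$tq^{n-i}(W_{in}+1)+(1-t)\hat G_{ni}.$$

Here $W_{in}+1$ equals $4U_{in}$ for $n<i$, $1/t$ for $n=i$, and 1 for $n>i$. Therefore $p_i\in\ell^2$, and

$$\|q^{-i}(p_i-g_0)-e_i\|\le4tq^{-2k}\sqrt k+\frac t{\sqrt\epsilon}+\sqrt t\le109\sqrt t.$$

Finally, $(p_i,s_n)/\gamma_i=G_{ni}$ for $i<n$. Equations (15) and (16) give

$$(B_ns_n,s_m)=a_{\max(n,m)}+a_m(GW)_{nm}=a_{\max(n,m)}+a_m\Theta_{nm}=a_m.$$

This holds for every $m$, so $B_ns_n=-g_0$. ∎

**Theorem 4:** Let $0<\delta<1$ and $\underline\alpha>0$. On $\ell^2$ there exist an operator $A$, a bounded $V_0\ge A^{-1}$, and a functional $J\in\mathcal F(A,\delta)$ which is $C^\infty$ away from 0 and is not minimized at 0, with the following property. For every choice of step sizes with $|\alpha_n|\ge\underline\alpha$, the run from $x_0=0$ is regular, its operators are strongly positive and decreasing, and

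$$J(x_n^*)>J(x_0)\qquad\text{for all }n.$$

**Proof:** Use the data of lemma 5, and put $A=I+B_0$ and $V_0=B_0^{-1}\ge A^{-1}$. Then $1\le\|e_n\|_A^2\le1+t$, and $|(e_n,Ae_m)|\le t$ for $n\ne m$. Let

$$w_n=q^{-n}(p_n-g_0)-Ae_n.$$

Since $A^{-1}\le I$ and $A^{-1}\le B_0^{-1}$, relations (14) give

$$\|w_n\|_{A^{-1}}\le109\sqrt t+(e_n,B_0e_n)^{1/2}\le110\sqrt t.$$

Put $\ell_n(x)=(x,Ae_n)/\|e_n\|_A^2$. The quadratic form

$$Q_n(x)=(w_n,x)\,\ell_n(x)-\tfrac12(w_n,e_n)\,\ell_n(x)^2$$

has gradient $w_n$ at $e_n$. Define $\psi(0)=0$ and, for $x\ne0$,

$$\psi(x)=\sum_{n\ge0}\chi\!\left(1-\frac{(x,Ae_n)^2}{\|x\|_A^2\,\|e_n\|_A^2}\right)Q_n(x).$$

Measure angles in the inner product defined by $A$. The $n$th term is supported within $30^\circ$ of the line through $e_n$. For large $k$ these lines make angles of at least $80^\circ$ with one another. Near any $x\neq0$, at most one term is therefore nonzero.

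It follows that $\psi$ is even, homogeneous of degree 2, and $C^\infty$ away from 0. Its second derivative is homogeneous of degree 0. On the unit sphere of the norm $\|\cdot\|_A$, that derivative is bounded in the same norm by an absolute constant times $\sqrt t$. The gradient of $\psi$ exists, vanishes, and is continuous at 0. Integration along segments now shows that

$$J(x)=(g_0,x)+\tfrac12(x,Ax)+\psi(x)$$

belongs to $\mathcal F(A,\delta)$ when $k$ is large. Take $k$ so large that also $2t<\underline\alpha$.

The gradient at 0 is $g_0\ne0$. By homogeneity, for every real $\alpha$,

$$g(\alpha s_n)=g_0+\alpha(p_n-g_0),\qquad J(\alpha s_n)=q^{2n}\alpha\Big(\frac\alpha2-t\Big).\tag{17}$$

Suppose that $x_n=0$ and $V_n=B_n^{-1}$. By lemma 5 the search direction is $s_n$. By equations (17), the trial value exceeds $J(0)=0$, so $x_{n+1}=0$ and $g_n^*\neq0$. Both $y_n$ and $r_n$ are $\alpha_n$ times their values for a unit step, and this factor cancels in equation (4). Lemma 1, applied with $p_n$ as the trial gradient, shows that the iteration is regular and that $V_{n+1}=B_{n+1}^{-1}$. The theorem follows by induction. ∎

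In this example $(g_0,V_ng_0)=tq^{2n}\to0$. The lower bound in (5) is thus lost, although no operator becomes singular or indefinite.

## APPLICATION TO THE STEP-SIZE RULES OF REFERENCE 3

Straeter tested three rules that need no one-dimensional search:

$$\alpha_n=1-(n^3+2)^{-1/2},\qquad\alpha_n=1,\qquad\alpha_n=\min\left\{1,\frac{\tilde J_m-J(x_n)}{(s_n,g_n)}\right\}.$$

In the third rule, $\tilde J_m$ is an estimate of the minimum value.

**Corollary 2:** For every $0<\delta<1$ there is one functional in a class $\mathcal F(A,\delta)$, with one choice of $x_0\ne\tilde x$ and $V_0\ge A^{-1}$, on which none of these rules ever leaves $x_0$. Here the third rule is given the exact value $\tilde J_m=J(\tilde x)$.

**Proof:** Apply theorem 4 with $\underline\alpha=1/17$. The first two rules exceed this bound. For the third, $\|g_0\|^2=10^4t$ and $A\le(1+4\cdot10^4)I$, so inequalities (3) give

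$$J(0)-J(\tilde x)\ge\tfrac14\|g_0\|_{A^{-1}}^2\ge t/17.$$

At each stage of the induction in theorem 4, $-(s_n,g_0)=a_n\le t$. Hence $\alpha_n\ge1/17$. ∎

## CONCLUDING REMARKS

For regular unit-step runs with uniformly bounded and uniformly positive operators, Straeter's convergence theorem extends from quadratics to relative Hessian perturbations of order $1/\kappa$, and in general no further. Two pairs of hypotheses that serve equally well for quadratics then separate. The ordering $V_0\le A^{-1}$ gives convergence for every $\delta<1$, whereas $V_0\ge A^{-1}$ does not. The Schauder basis condition also gives convergence for every $\delta<1$, whereas the span condition does not. Without uniform positivity, the method can remain at its starting point under every step-size rule with a given positive lower bound.

The constant $K$ has not been optimized. Theorem 1 assumes bounds (5) and does not derive them. The examples are defined on abstract Hilbert spaces, and it is not claimed that they arise from a control problem of the integral form treated in reference 3.
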